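# Kernel Embeddings of Vector-Valued Returns from Offline Transitions: Minimax Rates and the Cost of Reward Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional kernel mean embedding can be learned from observed responses at a rate that does not depend on their dimension. We show that this fails for the Matérn embedding of a discounted return learned from independent one-step transitions. The model has states in $[0,1]^p$, actions in $[0,1]^q$, and a known uniform logging design. Rewards are $d$-dimensional, have $r>1$ moments, and are conditionally independent of the successor state. Reward embeddings and transition densities lie in Sobolev kernel balls of order $\alpha>(p+q)/2$, which gives bounded coverage and a known Bellman-invariant class. The minimax root integrated squared error is of order

$$
n^{-\alpha/(2\alpha+p+q)}+n^{-2\alpha/\{\alpha+p+pd/(2r)\}}.
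$$

Observed returns give the first term alone, and so do transitions linked to the next reward. For rewards in $[0,1]^d$, any $a<1/2$, and large $d$, a small constant error requires more than $\exp(d^a)$ transitions, whereas a number of linked transitions polylogarithmic in $d$ suffices. If smoothness of the transition density is replaced by Bellman invariance and a categorical state coordinate is allowed, the second term remains a lower bound for trajectories of any fixed length.

*Keywords:* Distributional Reinforcement Learning, Off-policy Evaluation, Conditional Mean Embeddings, Minimax Lower Bounds, Matérn Kernels

## 1 Introduction

Policies with several long-term outcomes are compared through the joint law of a discounted return vector. Kernel mean embeddings are an attractive representation of this law, because they can be estimated without a curse of dimensionality. When responses are observed, the optimal rate for a conditional embedding depends on the input dimension and smoothness but not on the output dimension (Li et al., 2022, 2024). In offline reinforcement learning the returns are unobserved, and their embedding must be inferred through the distributional Bellman equation.

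Mohammadi, Zheng, and Zhu (2026), henceforth MZZ, take the conditional Matérn embedding of the return as their estimand and fit it to pooled transitions. Using a comparison of Vayer and Gribonval (2023), they bound Wasserstein error by the population Bellman residual raised to the power $(r-1)/(d+2r)$. They also bound the error of an ideal estimator that observes returns. They leave open an end-to-end bound from transitions. Since the factor $1/d$ enters their analysis only through the Wasserstein comparison, one might expect the embedding itself to be estimable at the regression rate.

Earlier work supports that expectation without settling it. For mean returns, coverage and Bellman completeness reduce evaluation to a sequence of regressions (Munos and Szepesvári, 2008; Chen and Jiang, 2019), and Chen and Qi (2022) obtain the classical regression rates for $Q$-functions. Wu et al. (2023) and Hong et al. (2025) give distributional upper bounds under completeness, in metrics for which the Bellman operator contracts. Contraction holds for energy-type kernels (Nguyen-Tang et al., 2021; Wiltzer et al., 2024) and fails for bounded radial kernels such as the Matérn (Debes and Tuytelaars, 2026). That failure obstructs a method of proof, but it is not a statistical lower bound. The lower bounds of Foster et al. (2022) and Jia et al. (2024) are statistical, but they concern function classes that are not Bellman complete.

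This paper shows that the reward dimension limits every estimator, even with coverage and completeness. A measure spread over a ball of radius $L$ can have an embedding of norm $L^{-d/2}$. Its weight in the reward law may then vary rapidly with the state while the reward embedding remains smooth. After about $\log L/\log(1/\gamma)$ steps, discounting shrinks this measure to the scale of the kernel, where it affects the estimand in full.

We make three contributions. (**i**) For the model in Assumption 2.1, we determine the minimax rate from independent transitions up to constants. Its exponent is of order $1/d$ for large $d$. (**ii**) In the same model, recording one further reward restores the regression rate. For bounded rewards, the resulting gap in sample size is superpolynomial in $d$. (**iii**) With a categorical state coordinate, the Bellman-invariance assumption of MZZ and bounded coverage do not by themselves yield a dimension-free exponent, even from on-policy trajectories of any fixed length.

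The proofs use several existing ideas. Random sign perturbations and undersmoothed second-order statistics come from the estimation of bilinear functionals (Robins et al., 2009; Newey and Robins, 2018). Hiding a state partition and delaying its effect follow Foster et al. (2022) and Jia et al. (2024). The recursion for characteristic functions appears in Farahmand (2019). The new element is the interaction between reward scale, embedding smoothness, and discounting, which produces both the exponent and the estimator that attains it.

Section 2 defines the sampling schemes and the model. Section 3 states the rates, Section 4 constructs the estimators, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

This section specifies the data, the estimand, and the recursion that connects them.

### 2.1 Offline Data and Sampling Schemes

Let $\mathcal S=[0,1]^p$ with $p\ge1$, let $\mathcal A=[0,1]^q$ with $q\ge0$, and put $\mathcal X=\mathcal S\times\mathcal A$ and $D=p+q$. At input $X=x=(s,a)$, the process emits a reward $R\in\mathbb R^d$ and a successor state $S'$ with density $\varrho(\cdot\mid x)$. The target policy has a known density $\pi(a\mid s)$. For $\gamma\in(0,1)$, its return from $X_0=x$ is $Z^\pi(x)=\sum_{t\ge0}\gamma^tR_t$.

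The initial state and the behavior policy are uniform, and this is known to the analyst. We compare $n$ independent observations of each of three kinds:

1. *Observed returns:* $(X,Z)$, with $Z$ distributed as $Z^\pi(X)$.
2. *Transitions:* $(X,R,S')$.
3. *Linked transitions:* $(X,R,S',A',R')$, where $A'$ is the next logged action and $R'$ is the reward at $X'=(S',A')$.

The second scheme is the pooled sample of MZZ for trajectories with two recorded time points, since $A'$ alone carries no information. The third keeps the reward that this pooling discards.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\mathcal X)$ or $L^2(\mathcal S)$. Positive constants $c,C$ do not depend on $n$. Unless stated otherwise, they may depend on the other parameters.

### 2.2 Kernel Representation and the Model Class

Let $k_{\mathcal Z}$ be a unit-variance Matérn kernel on $\mathbb R^d$ with smoothness $\nu>1$ and length scale $\ell$. Let $k_{\mathcal X}$ be a unit-variance Matérn kernel on $\mathcal X$. Their RKHSs satisfy $\mathcal H_{\mathcal Z}=H^{\nu+d/2}(\mathbb R^d)$ and $\mathcal H_{\mathcal X}=H^\alpha(\mathcal X)$ with equivalent norms, where $\alpha>D/2$ (Wendland, 2004). Write $\mu_F=\int k_{\mathcal Z}(y,\cdot)\,F(dy)$. The estimand $\mu^\pi(x)$ is the embedding of the law of $Z^\pi(x)$. Let $\mathcal E=\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Z}$ be the vector-valued RKHS with kernel $k_{\mathcal X}\,\mathrm{Id}$.

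**Assumption 2.1 (Model class).** Fix $B\ge2\|1\|_{\mathcal H_{\mathcal X}}$, $r>1$, $s_0\ge\nu+d/2$, and $b,\mathfrak m>0$, and suppose $\pi\le B$. The class $\mathcal M$ consists of the processes satisfying:

- (i) $R$ and $S'$ are independent given $X$;
- (ii) the reward embedding $x\mapsto\mu_{R\mid x}$ has $\mathcal E$-norm at most $B$;
- (iii) $\|\varrho(s'\mid\cdot)\|_{\mathcal H_{\mathcal X}}\le B$ for every $s'$;
- (iv) $\{\mathbb E(|R|^r\mid X=x)\}^{1/r}\le(1-\gamma)\mathfrak m$ for every $x$;
- (v) each conditional reward law has a density with $H^{s_0}(\mathbb R^d)$ norm at most $b$.

Condition (i) implies the factorization in Assumption 2.1 of MZZ, and (iv) and (v) are their reward conditions. Condition (ii) makes the one-step embedding regression well specified. Condition (iii) is the usual kernel model for transitions (Yeh et al., 2023). For lower bounds, we take $b$ and $\mathfrak m$ above thresholds depending only on $d,r,s_0,\gamma$.

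Let $K(\rho)$ be the set of maps with $\mathcal E$-norm at most $\rho$ whose values embed laws with density of $H^{s_0}$ norm at most $b$ and $r$-th moment at most $\mathfrak m^r$. In their supplement, MZZ show that a nonempty $K(\rho)$ is closed, bounded, and convex, and satisfies their Assumption 3.1 provided the Bellman operator maps it into itself.

**Proposition 2.2 (Coverage and Bellman invariance).** *For every process in $\mathcal M$, every starting point, and every $t\ge1$, the target-policy density of $X_t$ is at most $B^2$. There is a radius $\rho_0$, depending only on $B$ and $k_{\mathcal X}$, such that $K(\rho_0)$ contains $\mu^\pi$ and is Bellman invariant for every process in $\mathcal M$.*

Thus realizability and completeness hold with one known class. For each sampling scheme, define the minimax risk

$$
\mathcal R_n=\inf_{\widehat\mu}\sup_{\mathcal M}\Big\{\mathbb E\int_{\mathcal X}\|\widehat\mu(x)-\mu^\pi(x)\|_{\mathcal H_{\mathcal Z}}^2\,dx\Big\}^{1/2}.
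$$

The superscripts $\mathrm{ret}$, $\mathrm{tr}$, and $\mathrm{link}$ indicate the scheme.

### 2.3 The Bellman Recursion in the Frequency Domain

The spectral probability measure $\Lambda$ of $k_{\mathcal Z}$ has density proportional to $(2\nu/\ell^2+|u|^2)^{-\nu-d/2}$, and

$$
\int|u|^2d\Lambda=\frac{d\,\nu}{\ell^2(\nu-1)}.
$$

The map $k_{\mathcal Z}(y,\cdot)\mapsto e^{iu\cdot y}$ extends to a real-linear isometry from $\mathcal H_{\mathcal Z}$ into $L^2(\Lambda)$. It sends embeddings to characteristic functions, and we identify the two. Under this identification, $\|F\|_{\mathcal E}^2=\int\|F(\cdot,u)\|_{\mathcal H_{\mathcal X}}^2d\Lambda(u)$. Any $L^2(\Lambda)$-valued estimate can be projected onto the range of the isometry without increasing its error.

Let $\psi(x,u)$ and $\varphi(x,u)$ be the conditional characteristic functions of the reward and the return. Define

$$
Pf(x)=\iint\varrho(s'\mid x)\pi(a'\mid s')f(s',a')\,da'ds'.
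$$

By (iii), the bound $|f|\le\|f\|_{\mathcal H_{\mathcal X}}$, and the fact that $P$ does not increase supremum norms,

$$
\|Pf\|_{\mathcal H_{\mathcal X}}\le B^2\|f\|_{L^1},\qquad \|P^tf\|_2\le B^2\|f\|_2\quad(t\ge0).\tag{1}
$$

For $t\ge1$, put $\psi_t(x,u)=\psi(x,\gamma^tu)$ and $v_t(\cdot,u)=P\varphi(\cdot,\gamma^tu)$. Condition (i) gives

$$
\varphi=\psi\,v_1,\qquad v_t=P[\psi_tv_{t+1}].\tag{2}
$$

Since $\mathbb E|Z^\pi(x)|\le\mathfrak m$, the value $v_t(x,u)$ lies in the closed convex set

$$
\mathcal D_t(u)=\{z\in\mathbb C:|z|\le1,\ |z-1|\le\gamma^t\mathfrak m|u|\}.
$$

## 3 Minimax Rates and Lower Bounds for the Return Embedding

The results are stated in terms of

$$
\delta_n=n^{-\alpha/(2\alpha+D)},\qquad \varepsilon_n=n^{-2\alpha/\{\alpha+p+pd/(2r)\}}.
$$

### 3.1 Independent Transitions

**Theorem 3.1 (Minimax rate from transitions).** *Under Assumption 2.1, for all large $n$,*

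$$
c(\delta_n+\varepsilon_n)\le\mathcal R_n^{\mathrm{tr}}\le C(\delta_n+\varepsilon_n).
$$

*The upper bound does not use (v). The lower bound $c\varepsilon_n$ also holds for estimating the single element $\int\mu^\pi(x)\,dx$, on processes whose transition density lies in $[1/2,3/2]$ and does not depend on $x$.*

The term $\varepsilon_n$ dominates polynomially exactly when $d>2r(3\alpha+p+2q)/p$. Its exponent behaves like $4\alpha r/(pd)$ as $d\to\infty$. An exponent of order $1/d$ is therefore unavoidable for the embedding itself. The bound applies to every estimator, including those fitted with a contractive discrepancy, and it holds when $\pi$ equals the behavior policy.

The averaged embedding can be estimated at rate $n^{-1/2}$ from observed returns. From transitions this is impossible once $d>2r(3\alpha-p)/p$. That range includes $d=2$ when $q=0$, $\alpha$ is near $p/2$, and $r$ is near one.

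### 3.2 Linked Transitions and Bounded Rewards

**Theorem 3.2 (One further reward restores the regression rate).** *Under Assumption 2.1, $\mathcal R_n^{\mathrm{link}}\asymp\mathcal R_n^{\mathrm{ret}}\asymp\delta_n$. Moreover, under (i)–(iii) and $\sup_x\mathbb E(|R|\mid X=x)\le(1-\gamma)\mathfrak m$ alone, for $n\ge2$,*

$$
\mathcal R_n^{\mathrm{ret}}\le C\delta_n,\qquad \mathcal R_n^{\mathrm{link}}\le C\log^2(e+\mathfrak md)\,\delta_n,
$$

*where $C$ depends on neither $d$ nor $\mathfrak m$.*

The rate for observed returns is the known regression rate (Li et al., 2024) and is included as the benchmark. The linked estimator attains it from offline data. The next theorem shows that the separation between the two offline schemes does not require heavy tails.

**Theorem 3.3 (Superpolynomial separation for bounded rewards).** *Replace (iv) and (v) by the requirement $R\in[0,1]^d$, and hold $p,q,k_{\mathcal X},B,\nu,\ell,\gamma$ fixed. For each $a\in(0,1/2)$, there are $c>0$ and $d_0$ such that*

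$$
\mathcal R_n^{\mathrm{tr}}\ge c\qquad\text{whenever }d\ge d_0\text{ and }n\le\exp(d^a).
$$

*On the same class, $\mathcal R_n^{\mathrm{ret}}\le C\delta_n$ and $\mathcal R_n^{\mathrm{link}}\le C\log^2(e+d)\,\delta_n$, with $C$ independent of $d$.*

### 3.3 Trajectories of Fixed Length

Theorem 3.2 uses the smoothing condition (iii). The Bellman-invariance assumption of MZZ cannot take its place.

**Theorem 3.4 (Lower bound for trajectories).** *Fix $H\ge1$ and let $\pi$ be uniform. For every large $n$, there is a finite family of processes on $\{0,\ldots,H\}\times\mathcal X$ with the following properties.*

- *(a) Conditions (i), (ii), (iv), and (v) hold at each value of the categorical coordinate.*
- *(b) From a uniform start, $X_t$ has density at most $3/2$ relative to the uniform law for every $t$.*
- *(c) A single set $\prod_{i=0}^HK(\rho_i)$, independent of $n$, contains every return embedding in the family and is invariant under every Bellman operator in the family.*
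- *(d) Every estimator based on $n$ independent, uniformly started trajectories $(X_0,R_0,\ldots,X_{H-1},R_{H-1},X_H)$ has worst-case risk at least $c\varepsilon_n$. Observed returns give risk at most $C\delta_n$.*

*The radii and constants may depend on $H$.*

## 4 Estimation Algorithms

Both offline estimators run the recursion (2) backward on disjoint blocks of data. They differ only in how one step is estimated.

### 4.1 Backward Recursion

For $h\in(0,1]$, divide each coordinate into $\lceil1/h\rceil$ equal intervals. Let $\Pi_h$ be the orthogonal projection of $L^2(\mathcal X)$ onto functions that are polynomials of degree at most $\lceil\alpha\rceil$ in each coordinate on each cell. Let $\Pi_h^{\mathcal S}$ be the analogous projection on $\mathcal S$. We use the same symbols for their kernels. For a block $I$ and responses $Y_i$, define

$$
\mathrm{Reg}_h(I;Y)(x)=|I|^{-1}\sum_{i\in I}\Pi_h(x,X_i)Y_i,\qquad h_\star=n^{-1/(2\alpha+D)}.
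$$

**Algorithm 1 (Return embedding estimator).** At each frequency $u$:

1. Set $\widehat v_{T+1}=1$.
2. For $t=T,\ldots,1$, use the data reserved for step $t$ to compute an estimate $\widetilde v_t$ of $P[\psi_t\widehat v_{t+1}]$. Let $\widehat v_t$ be its pointwise projection onto $\mathcal D_t(u)$.
3. Regress $e^{iu\cdot R}$ on $X$ by $\mathrm{Reg}_{h_\star}$, using all observations, to obtain $\widehat\psi$.
4. Return $\widehat\varphi=\widehat\psi\,\widehat v_1$.

### 4.2 The Update from Linked Transitions

Take $T=\lfloor\sqrt{n/2}\rfloor$ and disjoint blocks $I_t$ of size $n_t=\lfloor n/(2t^2)\rfloor$. Set

$$
\widetilde v_t=1+\mathrm{Reg}_{h_\star}\big(I_t;\ \pi(A'\mid S')\{e^{i\gamma^tu\cdot R'}\widehat v_{t+1}(X',u)-1\}\big).\tag{3}
$$

This regresses the *next* reward on the current input. Condition (iii) makes the regression function smooth at every frequency.

### 4.3 The Update from Unlinked Transitions

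Without the link, successor states must be matched to rewards from other observations. For $g:\mathbb R^d\to\mathbb C$, $v:\mathcal X\to\mathbb C$, and disjoint blocks $I,I'$ of equal size, define

$$
W(s)=|I|^{-1}\sum_{i\in I}\Pi_h^{\mathcal S}(s,S_i)\,\pi(A_i\mid s)\,v(s,A_i)\,g(R_i),\qquad
\mathrm{Pair}_{h,h'}(g,v)=\mathrm{Reg}_{h'}(I';W(S')).
$$

The matching bandwidth $h$ will depend on the size of the reward. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|y|\le1$ and zero for $|y|\ge1/\gamma$. Put $\chi_j(y)=\chi(\gamma^jy)$ for $j\ge0$ and $\chi_{-1}=0$. Define

$$
g_{t,j}(y,u)=(e^{i\gamma^tu\cdot y}-1)\times
\begin{cases}\chi_j(y)-\chi_{j-1}(y),&0\le j<t,\\ 1-\chi_{t-1}(y),&j=t.\end{cases}
$$

These functions sum over $j$ to $e^{i\gamma^tu\cdot y}-1$.

Let $\kappa=r+p(r+d/2)/\alpha$, so that $\varepsilon_n=n^{-2r/\kappa}$. Let $J$ be the largest integer with $\gamma^{-J\kappa}\le n^2$. For $0\le j\le J$, define

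$$
\xi_j=\Big(\frac{\gamma^{-j\kappa}}{n^2}\Big)^{\alpha/(2\alpha+p+D)},\qquad
h_j^\alpha=\xi_j\gamma^{j(r+d/2)},\qquad (h_j')^\alpha=\max(\xi_j,\delta_n).\tag{4}
$$

Take $T=\lceil\log n/\log(1/\gamma)\rceil$ and $\iota(t)=\min(t,|t-J|)$. Reserve for step $t$ two blocks $I_t,I_t'$, each of size $n_t=\lfloor n/[10\{1+\iota(t)\}^2]\rfloor$. Their total size is less than $n$. The update is

$$
\widetilde v_t=1+\mathrm{Reg}_{h_\star}\Big(I_t';\int\pi(a\mid S')\{\widehat v_{t+1}(S',a,u)-1\}\,da\Big)
+\sum_{j=0}^{\min(t,J)}\mathrm{Pair}_{h_j,h_j'}(g_{t,j},\widehat v_{t+1}).\tag{5}
$$

Most of the data go to the first steps and to the steps near $J$, when the hardest rewards reach the scale of the kernel. This allocation avoids logarithmic losses.

## 5 Discussion and Conclusion

The results determine how far an end-to-end theory for return embeddings can go in the model of Assumption 2.1. From independent transitions, the best rate is $\delta_n+\varepsilon_n$, although each one-step embedding regression has a dimension-free exponent. With the next reward attached, the best rate is $\delta_n$. The link between a transition and the reward that follows it can therefore decide whether the problem is tractable in $d$.

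Several restrictions remain. The upper bounds use the known logging design, while the lower bounds hold a fortiori when it is unknown. For integrated error, $\varepsilon_n$ dominates only if $d>5r$, so that effect does not arise in the low-dimensional examples of MZZ. Theorem 3.3 has no matching upper bound for unlinked data, and Theorem 3.4 does not cover trajectory lengths that grow with $n$. The upper bounds concern Algorithm 1 and make no claim about the finite-dictionary estimator of MZZ.

---

# Supplementary Material

## S1 Auxiliary Derivations

For a random function $F(x,u)$, write $[\![F]\!]^2=\mathbb E\int\|F(\cdot,u)\|_2^2\,d\Lambda(u)$. We use three standard facts.

- The space $H^\alpha(\mathcal X)$ is closed under products, with $\|fg\|\le C\|f\|\|g\|$, because $\alpha>D/2$.
- Piecewise polynomial approximation gives $\|f-\Pi_hf\|_2\le Ch^\alpha\|f\|_{\mathcal H_{\mathcal X}}$ (Dupont and Scott, 1980). The same bound holds for $\Pi_h^{\mathcal S}$ acting on the state variable alone, since its range is larger.
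- Scaling gives $\|\Pi_h(\cdot,x)\|_2^2\le Ch^{-D}$ and $\|\Pi_h^{\mathcal S}(\cdot,s)\|_2^2\le Ch^{-p}$.

If $f(x)=\mathbb E(Y\mid X=x)$ and $|I|=k$, then $\mathrm{Reg}_h(I;Y)$ has mean $\Pi_hf$ and integrated variance at most $C\,\mathbb E|Y|^2/(kh^D)$. In particular,

$$
\{\mathbb E\|\mathrm{Reg}_{h_\star}(I;Y)-f\|_2^2\}^{1/2}\le C\delta_n\big\{\|f\|_{\mathcal H_{\mathcal X}}+(n\,\mathbb E|Y|^2/k)^{1/2}\big\}.\tag{S1}
$$

### S1.1 Error Propagation

**Lemma S1.1.** *Let $\eta_t=\widetilde v_t-P[\psi_t\widehat v_{t+1}]$. Then*

$$
[\![\widehat\varphi-\varphi]\!]\le C\delta_n+B^2\sum_{t=1}^T[\![\eta_t]\!]+[\![\min(2,\gamma^{T+1}\mathfrak m|u|)]\!],
$$

*with $C$ independent of $d$ and $\mathfrak m$.*

*Proof.* Projection onto $\mathcal D_t(u)$ does not increase the distance to $v_t$. Hence (2) gives

$$
|\widehat v_t-v_t|\le|\eta_t|+P|\widehat v_{t+1}-v_{t+1}|.
$$

Iterate this inequality, apply (1), and use $|v_{T+1}-1|\le\min(2,\gamma^{T+1}\mathfrak m|u|)$. Finally, $|\widehat\varphi-\varphi|\le|\widehat\psi-\psi|+|\widehat v_1-v_1|$, and (S1) with (ii) gives $[\![\widehat\psi-\psi]\!]\le C\delta_n$. ∎

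### S1.2 Smoothness at Each Reward Scale

**Lemma S1.2.** *Let $G_{t,j}(x,u)=\mathbb E\{g_{t,j}(R,u)\mid X=x\}$. Under (ii) and (iv), for $t\ge1$ and $0\le j\le t$:*

- *(a) $|g_{t,j}(y,u)|\le C\gamma^{t-j}(1+|u|)$, and $g_{t,j}(\cdot,u)$ vanishes outside a set whose conditional probability given $X=x$ is at most $C\gamma^{jr}$;*
- *(b) $\|G_{t,j}\|_{\mathcal E}\le C\gamma^{t-j}\gamma^{-jd/2}$.*

*Proof.* For $j<t$, the support of $g_{t,j}$ lies in $\{|y|\le\gamma^{-j-1}\}$, which gives the first bound. For $j=t$, we have $|g_{t,t}|\le2$. For $j\ge1$, the function vanishes on $\{|y|\le\gamma^{1-j}\}$. Markov's inequality completes (a).

*Step 1: a localized dilation bound.* Put $\beta=\nu+d/2$. We claim that, for $0<\epsilon\le1$,

$$
\|\chi\cdot\{f(\epsilon\,\cdot)-f(0)\}\|_{H^\beta}\le C\epsilon\|f\|_{H^\beta}.\tag{S2}
$$

Let $\mathcal Ff$ denote the Fourier transform. Since $\nu>1$, Cauchy–Schwarz gives $\int|u||\mathcal Ff(u)|\,du\le C\|f\|_{H^\beta}$. Split $f=f_1+f_2$ into frequencies below and above $1/\epsilon$.

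On the spectrum of $f_1$, we have $(\epsilon|u|)^k\le\epsilon|u|$ for every $k\ge1$. Therefore $f_1(\epsilon\,\cdot)-f_1(0)$ and all its derivatives are bounded by $C\epsilon\|f\|_{H^\beta}$ on the support of $\chi$. For the other part, $|f_2(0)|\le C\epsilon\|f\|_{H^\beta}$, and

$$
\|f_2(\epsilon\,\cdot)\|_{H^\beta}^2
=\epsilon^{-d}\int_{|u|>1/\epsilon}|\mathcal Ff(u)|^2(1+\epsilon^2|u|^2)^\beta du
\le2^\beta\epsilon^{2\nu}\|f\|_{H^\beta}^2.
$$

Multiplication by $\chi$ is bounded on $H^\beta$, so (S2) follows.

*Step 2: transfer to embeddings.* A change of variables shows that $f\mapsto f(\epsilon\,\cdot)$ has norm at most $\epsilon^{-d/2}$ on $H^\beta$, as also noted by MZZ. For $j<t$, define $\mathcal C_jf=\chi_j\cdot\{f(\gamma^t\cdot)-f(0)\}$. This is the operator in (S2) with $\epsilon=\gamma^{t-j}$, followed by dilation by $\gamma^j$. Hence its norm on $\mathcal H_{\mathcal Z}$ is at most $C\gamma^{t-j}\gamma^{-jd/2}$.

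By the reproducing property, $\mathcal C_j^*\mu_{R\mid x}$ corresponds to $\mathbb E\{\chi_j(R)(e^{i\gamma^tu\cdot R}-1)\mid X=x\}$. Applying a bounded operator to the values of an element of $\mathcal E$ multiplies its norm by at most the operator norm. Taking differences in $j$ proves (b) for $j<t$.

For $j=t$, write $G_{t,t}=\psi_t-1-\mathcal C_{t-1}^*\mu_{R\mid\cdot}$. The dilation bound gives $\|\psi_t\|_{\mathcal E}\le C\gamma^{-td/2}$, and the other two terms obey the same bound. ∎

### S1.3 Error of the Matching Statistic

**Lemma S1.3.** *Suppose $|v|\le1$, $|g|\le M$, and $\sup_x\mathbb P\{g(R)\ne0\mid X=x\}\le w$. Let $G(x)=\mathbb E\{g(R)\mid X=x\}$ and $|I|=|I'|=k$. The root integrated squared error of $\mathrm{Pair}_{h,h'}(g,v)$ as an estimator of $P(Gv)$ is at most*

$$
Ch^\alpha\|G\|_{\mathcal H_{\mathcal X}}
+CM\Big\{w(h')^\alpha+\frac{w}{\sqrt{k(h')^D}}+\sqrt{\frac wk}+\sqrt{\frac{w}{k^2h^p(h')^D}}\Big\}.
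$$

*Proof.* Let $G_h$ be the projection of $G$ by $\Pi_h^{\mathcal S}$ in the state variable, and let $P_0f(x)=\int\varrho(s\mid x)f(s)\,ds$. The mean of $W$ is

$$
\overline W(s)=\int\pi(a\mid s)v(s,a)G_h(s,a)\,da.
$$

Since $|G|\le Mw$, we have $\|\overline W\|_2\le CMw$. Also $\mathbb E\|W-\overline W\|_2^2\le CM^2w/(kh^p)$. Decompose the error as

$$
(\mathrm{Pair}-\Pi_{h'}P_0W)+\Pi_{h'}P_0(W-\overline W)+\Pi_{h'}P\{v(G_h-G)\}-(\mathrm{Id}-\Pi_{h'})P(vG).
$$

Given block $I$, the first term is centered and has integrated variance at most $C\|W\|_2^2/\{k(h')^D\}$. This gives the second and fourth terms in braces.

Next, put $f_x(s,a)=\varrho(s\mid x)\pi(a\mid s)v(s,a)$, which is bounded by $B^2$. Symmetry of the projection kernel gives

$$
P_0W(x)=k^{-1}\sum_{i\in I}g(R_i)\,(\Pi_h^{\mathcal S}f_x)(X_i).
$$

Its variance is at most $M^2w\|f_x\|_2^2/k$, which gives the third term in braces. By (1) and polynomial approximation, the last two terms of the decomposition have norms at most $Ch^\alpha\|G\|_{\mathcal H_{\mathcal X}}$ and $CMw(h')^\alpha$. ∎

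### S1.4 A Family That Transitions Cannot Distinguish

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^p$, $|\phi|\le1$, and $\int\phi=0$. Put $c_0=\frac12\int\phi^2$. For an integer $1/h$, place a rescaled copy of $\phi$ on each of the $h^{-p}$ cubes of side $h$. Multiply the copies by signs $\sigma\in\{\pm1\}^{h^{-p}}$ and call the sum $f_\sigma(s)$. Scaling for integer orders and interpolation give $\|f_\sigma\|_{\mathcal H_{\mathcal X}}\le Ch^{-\alpha}$.

Let $F_0,F_1$ be probability laws, and let $\Delta$ be a signed measure of total mass zero with $|\Delta|\le F_1$. For $w\in(0,1)$ and $\tau\in\{\pm1\}$, define a process with conditionally independent reward and successor state by

$$
\varrho(s'\mid x)=1+\tfrac12f_\sigma(s'),\qquad
F_R(\cdot\mid x)=(1-w)F_0+w\{F_1+\tau f_\sigma(s)\Delta\}.\tag{S3}
$$

**Lemma S1.4.** *There is $c_1>0$, independent of $d$, such that (S3) satisfies (i)–(iii) whenever $wh^{-\alpha}\|\mu_\Delta\|\le c_1$. From a uniform start, the rewards are independent, with*

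$$
R_0\sim(1-w)F_0+wF_1,\qquad R_t\sim(1-w)F_0+w(F_1+\tau c_0\Delta)\quad(t\ge1).
$$

*Hence $\overline\mu_\tau=\int\mu^\pi(x)\,dx$ does not depend on $\sigma$. Every estimator of $\overline\mu_\tau$ from $n$ transitions has worst-case expected error at least*

$$
\tfrac12(1-n^2wh^p)\,\|\overline\mu_+-\overline\mu_-\|.
$$

*Proof.* The transition density is constant in $x$ and at most $3/2$, so (iii) holds. The reward embedding has norm at most $\|1\|_{\mathcal H_{\mathcal X}}+Cwh^{-\alpha}\|\mu_\Delta\|$, which gives (ii). The states are independent across time. The stated reward laws follow from $\int f_\sigma=0$ and $\int f_\sigma(1+f_\sigma/2)=c_0$.

Give the estimator an additional mark $m_i\in\{0,1\}$ indicating whether $R_i$ came from the mixture component of weight $w$. Let $\vartheta=d\Delta/dF_1$. Relative to the model with $f_\sigma$ replaced by zero, the likelihood is

$$
\prod_{i=1}^n\{1+\tau m_if_\sigma(S_i)\vartheta(R_i)\}\{1+\tfrac12f_\sigma(S_i')\}.
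$$

Let $\Omega$ be the event that no cube contains both a marked $S_i$ and some $S_j'$. On $\Omega$, reversing $\tau$ together with the signs of all cubes containing a marked $S_i$ leaves the likelihood unchanged. After averaging uniformly over $\sigma$, the likelihoods for $\tau=1$ and $\tau=-1$ therefore agree on $\Omega$.

Each $S_i$ is uniform and independent of $m_i$ and of every $S_j'$, including $j=i$. Thus $\mathbb P(\Omega^c)\le n^2wh^p$, which bounds the total variation distance between the two mixtures. Under these mixtures, the triangle inequality shows that the two expected errors sum to at least $(1-n^2wh^p)\|\overline\mu_+-\overline\mu_-\|$. ∎

By Jensen's inequality, the same lower bound applies to $\mathcal R_n^{\mathrm{tr}}$.

## S2 Proofs

### S2.1 Proof of Proposition 2.2 (Coverage and Bellman Invariance)

The density bound follows from $\varrho\le B$ and $\pi\le B$. If a conditional law map has characteristic function $\varphi_Q$, its Bellman image has characteristic function $\psi(\cdot,u)\,P\varphi_Q(\cdot,\gamma u)$. By (1), the product inequality, and (ii), this image has $\mathcal E$-norm at most $\rho_0=CB^3$. This bound uses only (i)–(iii) and holds for every $Q$, including the true return law.

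Convolution with a probability law does not increase the $H^{s_0}$ norm of the reward density. Minkowski's inequality preserves the moment bound, because $(1-\gamma)\mathfrak m+\gamma\mathfrak m=\mathfrak m$. The true return satisfies the moment bound by (iv) and equals its own Bellman image. ∎

### S2.2 Proof of Theorem 3.1 (Minimax Rate from Transitions)

*Step 1: error at one reward scale.* Condition on $\widehat v_{t+1}$, which is independent of the blocks used at step $t$. The target of (5) is

$$
P[\psi_t\widehat v_{t+1}]=1+P(\widehat v_{t+1}-1)+\sum_{j=0}^tP(G_{t,j}\widehat v_{t+1}).
$$

Since $|\widehat v_{t+1}-1|\le\gamma^{t+1}\mathfrak m|u|$, equations (1) and (S1) bound the error of the regression term in (5) by $C(n/n_t)\gamma^t\delta_n$ in $[\![\cdot]\!]$.

For $j\le\min(t,J)$, apply Lemma S1.3 with $M=C\gamma^{t-j}(1+|u|)$ and $w=C\gamma^{jr}$. The choices (4) give

$$
h_j^\alpha\gamma^{-jd/2}=\gamma^{jr}\xi_j,\qquad
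(h_j')^\alpha\le\xi_j+\delta_n,\qquad
\{n(h_j')^D\}^{-1/2}\le\delta_n,
$$

and

$$
\frac{\gamma^{jr}}{n^2h_j^p(h_j')^D}
\le\gamma^{2jr}\,\frac{\gamma^{-j\kappa}}{n^2}\,\xi_j^{-(p+D)/\alpha}
=\gamma^{2jr}\xi_j^2.
$$

Replacing $n$ by $n_t$ multiplies each stochastic term by at most $n/n_t$. Square, integrate over $u$, and use Lemma S1.2(b) and $\int(1+|u|)^2d\Lambda<\infty$. The error of the $j$th matching statistic is then at most $C(n/n_t)\gamma^{t-j}e_j$, where

$$
e_j=\gamma^{jr}\xi_j+\gamma^{jr/2}\delta_n\qquad(j\le J).
$$

The terms with $j>J$ are omitted from (5). By Lemma S1.2(a), they obey the same bound with $e_j=\gamma^{jr}$. For large $n$, we have $n/n_t\le20\{1+\iota(t)\}^2$ for all $t\le T$. Hence

$$
[\![\eta_t]\!]\le C\{1+\iota(t)\}^2\Big(\gamma^t\delta_n+\sum_{j=0}^t\gamma^{t-j}e_j\Big).\tag{S4}
$$

*Step 2: summation over scales and times.* We claim that

$$
e_j\le C(\delta_n+\varepsilon_n)\gamma^{c\,\iota(j)}.\tag{S5}
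$$

Maximality of $J$ gives $\gamma^{Jr}\le\gamma^{-r}\varepsilon_n$, which proves (S5) for $j>J$. The term $\gamma^{jr/2}\delta_n$ satisfies it because $\iota(j)\le j$.

For the remaining term, write $\xi_0=\delta_nn^{-c_2}$, where

$$
c_2=\frac{2\alpha}{2\alpha+p+D}-\frac{\alpha}{2\alpha+D}>0.
$$

Since $n^{-1}\le\gamma^{J\kappa/2}$ and $\xi_J\le1$, the inequality

$$
\gamma^{jr}\xi_j\le C(\delta_n+\varepsilon_n)\gamma^{(J-j)\kappa c_2/2}
$$

holds at $j=0$ and at $j=J$. The logarithms of both sides are affine in $j$, so it holds for every intermediate $j$. This proves (S5).

For $j\le t$, we have $1+\iota(t)\le\{1+\iota(j)\}(1+t-j)$. Summing (S4) therefore gives

$$
\sum_t[\![\eta_t]\!]\le C\delta_n+C\sum_{j\ge0}\{1+\iota(j)\}^2e_j\le C(\delta_n+\varepsilon_n).
$$

The truncation term in Lemma S1.1 is at most $C/n$. This proves the upper bound.

*Step 3: admissible hard processes.* Let $\mathsf g_L$ be the density of $N(0,L^2I_d)$, with $L\ge1$. In (S3), take

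$$
F_0=\mathsf g_1\,dy,\qquad F_1=\mathsf g_L\,dy,\qquad \Delta=\sin(y_1/L)\,\mathsf g_L\,dy,\qquad w=L^{-r}.
$$

The reward densities have $H^{s_0}$ norms bounded uniformly in $L$. Their $r$-th moments are also bounded uniformly, since $wL^r=1$. Thus (iv) and (v) hold.

The density of $\Lambda$ is bounded, so Plancherel's identity gives $\|\mu_\Delta\|\le C\|\mathsf g_L\|_{L^2}\le CL^{-d/2}$. Choose

$$
1/h=\lfloor c_3L^{(r+d/2)/\alpha}\rfloor,\qquad L=C_3n^{2/\kappa}.
$$

For small $c_3$, we have $wh^{-\alpha}\|\mu_\Delta\|\le c_1$. For $C_3$ large given $c_3$, we have $n^2wh^p\le Cn^2L^{-\kappa}\le1/2$. Moreover, $w\asymp\varepsilon_n$.

*Step 4: separation of the return embeddings.* For $t\ge1$, the reward $R_t$ has characteristic function $U+i\tau V$, where

$$
U(\omega)=(1-w)e^{-|\omega|^2/2}+we^{-L^2|\omega|^2/2},\qquad
V(\omega)=wc_0e^{-1/2}e^{-L^2|\omega|^2/2}\sinh(L\omega_1).
$$

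The reward $R_0$ has characteristic function $U$. Thus $\overline\mu_\tau$ corresponds to

$$
\Phi_\tau(u)=U(u)\prod_{t\ge1}(U+i\tau V)(\gamma^tu).
$$

Consider $u\in\mathcal O=\{|u|\le1,\ u_1\ge1/2\}$, a set of positive $\Lambda$-measure. Put $z_t=L\gamma^t$. Then

$$
1\ge U(\gamma^tu)\ge e^{-\gamma^{2t}/2}\{1-w\min(1,z_t^2)\}.
$$

Since $w\sum_t\min(1,z_t^2)\le Cw(1+\log L)\to0$, we obtain $|\Phi_\tau(u)|\ge\prod_{t\ge0}U(\gamma^tu)\ge c$.

The argument of $\Phi_\tau(u)$ is $\tau\Theta$, where $\Theta=\sum_{t\ge1}\arctan\{V(\gamma^tu)/U(\gamma^tu)\}$. Every summand is nonnegative and at most $Cw\min(z_t,1/z_t)$. The summand with $z_t\in(\gamma,1]$ is at least $cw$. Hence $cw\le\Theta\le Cw$, and for large $n$,

$$
|\Phi_+(u)-\Phi_-(u)|=2|\Phi_+(u)|\sin\Theta\ge cw.
$$

Integrating over $\mathcal O$ gives $\|\overline\mu_+-\overline\mu_-\|\ge c\varepsilon_n$. Lemma S1.4 yields the lower bound $c\varepsilon_n$ for both estimands.

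*Step 5: the regression lower bound.* Let $1/h$ be an even integer of order $n^{1/(2\alpha+D)}$. Build $f_\sigma(x)$ as in Section S1.4, now from $D$-dimensional bumps on the cubes in $\{x:s_1\le1/2\}$. Take

$$
\varrho(s'\mid x)=2\cdot\mathbf 1\{s_1'>1/2\},\qquad
F_R(dy\mid x)=\mathsf g_1(y)\{1+c_4h^\alpha f_\sigma(x)\sin y_1\}\,dy.
$$

For small $c_4$, these processes belong to $\mathcal M$. All rewards after the first are independent standard normal vectors. Consequently,

$$
\varphi(x,u)=e^{-|u|^2/\{2(1-\gamma^2)\}}\{1+ic_4h^\alpha f_\sigma(x)e^{-1/2}\sinh u_1\}.
$$

Changing one sign moves the estimand by squared distance of order $h^{2\alpha+D}$, within the corresponding cube. It changes the law of $(X,R)$ by Kullback–Leibler divergence at most $Cc_4^2h^{2\alpha+D}$.

In each of the three sampling schemes, an observation is a randomization of $(X,R)$ that does not involve $\sigma$. For small $c_4$, Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to the $h^{-D}/2$ signs, gives squared risk at least $ch^{2\alpha}\asymp\delta_n^2$ in all three schemes. ∎

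### S2.3 Proof of Theorem 3.2 (Linked Transitions)

The lower bounds were proved in Step 5 above. For observed returns, regress $e^{iu\cdot Z}$ on $X$. Equation (S1) and the bound $\|\varphi\|_{\mathcal E}\le\rho_0$ give risk at most $C\delta_n$.

For linked transitions, let $Y$ be the response in (3), and put $\lambda_t(u)=\min(1,\gamma^t\mathfrak m|u|)$. Since $A'$ is uniform,

$$
\mathbb E(Y\mid X=\cdot)=P[\psi_t\widehat v_{t+1}-1].
$$

By (1), this function has $\mathcal H_{\mathcal X}$ norm at most $C\lambda_t(u)$. Also

$$
|Y|\le B\min\{2,\ \gamma^t|u||R'|+\gamma^{t+1}\mathfrak m|u|\},
$$

so $\mathbb E|Y|^2\le C\lambda_t(u)$. Using (S1), $n/n_t\le4t^2$, and $\int|u|\,d\Lambda\le C\sqrt d$, we obtain

$$
[\![\eta_t]\!]\le C\,t\,\delta_n\min(1,\gamma^t\mathfrak m\sqrt d)^{1/2}.
$$

Because $(T+1)\delta_n\ge2^{-1/2}$, the truncation term in Lemma S1.1 obeys the same bound with $t=T+1$. The sum over $t$ is at most $C\log^2(e+\mathfrak md)\,\delta_n$. None of these constants depends on $d$ or $\mathfrak m$. ∎

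### S2.4 Proof of Theorem 3.3 (Bounded Rewards)

The upper bounds follow from Theorem 3.2 with $\mathfrak m=\sqrt d/(1-\gamma)$. For the lower bound, write $k_{\mathcal Z}(y,y')=k(|y-y'|)$. The profile $k$ does not depend on $d$, is decreasing, and satisfies $k(z)\le Ce^{-cz}$ and $1-k(z)\le Cz$. Constants in this proof do not depend on $d$.

*Step 1: two reward scales with small embeddings.* Fix $a'\in(a,1/2)$. Put

$$
L_+=\sqrt d,\qquad L_-=d^{a'},\qquad T_\pm=\frac{\log L_\pm}{\log(1/\gamma)},
$$

so that $T_-=2a'T_+$. Let $Q_\pm$ be the law of $L_\pm Y/\sqrt d$, where $Y$ is uniform on $\{1/2,1\}^d$. In (S3), take $F_0$ to be the point mass at zero and

$$
F_1=\tfrac12(Q_++Q_-),\qquad \Delta=\tfrac12(Q_+-Q_-),\qquad w=1/T_+.
$$

All rewards lie in $[0,1]^d$. By Hoeffding's inequality, two independent copies of $Y$ differ in at least $d/4$ coordinates, except with probability $e^{-d/8}$. They are then at distance at least $\sqrt d/4$. Therefore

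$$
\|\mu_{Q_\pm}\|^2\le k(L_-/4)+e^{-d/8},\qquad \|\mu_\Delta\|\le C\exp(-c_5d^{a'}).
$$

Take $1/h=\lfloor\exp\{c_5d^{a'}/(2\alpha)\}\rfloor$. As $d\to\infty$, we have $wh^{-\alpha}\|\mu_\Delta\|\to0$, and $n^2wh^p\to0$ uniformly over $n\le\exp(d^a)$. Lemma S1.4 applies.

*Step 2: a constant separation.* Start the process uniformly. Each $R_t$ with $t\ge1$ is drawn from $Q_\pm$ with probability $w(1\pm\tau c_0)/2$, in which case we say it has type $\pm$. For a reward of type $\pm$, put $z_t=\gamma^tL_\pm$, so that $z_t/2\le|\gamma^tR_t|\le z_t$.

Let $E$ be the event that no reward of type $+$ occurs at a time $t\le T_+$ and none of type $-$ occurs at a time $t\le T_-$. On $E$, every $z_t$ is less than one, and $1-k(|Z|)\le C\sum z_t$. Off $E$, some $z_t$ is at least one. All coordinates are nonnegative, so in that case $k(|Z|)\le k(z_t/2)\le C/z_t$. Thus

$$
\mathbb E\big|k(|Z|)-\mathbf 1_E\big|
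\le C\,\mathbb E\sum_{t:R_t\ne0}\min(z_t,1/z_t)\le Cw\longrightarrow0.
$$

Independence of the rewards gives

$$
\mathbb P(E)\longrightarrow\exp\{-2a'-(1-2a')(1+\tau c_0)/2\}.
$$

The limits for $\tau=1$ and $\tau=-1$ differ, since $a'<1/2$. Finally, $\mathbb E\,k(|Z|)=\langle\overline\mu_\tau,k_{\mathcal Z}(0,\cdot)\rangle$ and $\|k_{\mathcal Z}(0,\cdot)\|=1$. Hence $\|\overline\mu_+-\overline\mu_-\|\ge c$ for all large $d$, and Lemma S1.4 completes the proof. ∎

### S2.5 Proof of Theorem 3.4 (Trajectories)

*Step 1: construction.* Use $f_\sigma,F_0,F_1,\Delta,w,h,L$ from Step 3 of Section S2.2. Call the categorical coordinate the phase, and let it advance by one modulo $H+1$ at each step.

From phase $0$, draw the next continuous state from $1+f_\sigma/2$. From phase $H$, draw it uniformly. From every other phase, leave it unchanged. In phase $H$, the reward has the law in (S3). In every other phase, it has law $(1-w)F_0+wF_1$. Rewards and successor states are conditionally independent.

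Property (a) follows as before. From a uniform start, the phase remains uniform, and given the phase the continuous state has density $1$ or $1+f_\sigma/2$. This proves (b).

*Step 2: invariance.* In phases $0$ and $H$, the successor law does not depend on $x$. The Bellman image of any candidate is therefore $\psi$ times a function of $u$ with modulus at most one. Its $\mathcal E$-norm is at most $B$.

In phase $1\le i<H$, the function $\psi$ does not depend on $x$. The image is $\psi(u)\int\varphi_Q(i+1,s,a',\gamma u)\,da'$. Averaging over the action is bounded on $\mathcal H_{\mathcal X}$, and $u\mapsto\gamma u$ induces a bounded operator on $L^2(\Lambda)$. Thus the norm in phase $i$ is at most $C_6$ times the candidate's norm in phase $i+1$, for some $C_6\ge1$.

Take $\rho_0=B$ and $\rho_i=C_6^{H-i}B$ for $1\le i\le H$. The density and moment bounds are preserved as in Section S2.1, so the product set is invariant. Backward induction on the phase shows that it contains the true return embedding. This proves (c). Applying (S1) within each phase gives the rate $C\delta_n$ from observed returns.

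*Step 3: indistinguishability.* A trajectory with $H$ transitions contains at most one phase-$H$ reward and at most one transition out of phase $0$. If it contains a phase-$H$ reward, it did not start in phase $0$, and that reward is observed at the initial continuous state. This state is uniform and independent of the phases, the marks, and all draws from $1+f_\sigma/2$.

The likelihood therefore has the same product form as in Lemma S1.4, with some factors absent. The sign-reversal argument again bounds the total variation distance by $n^2wh^p\le1/2$.

*Step 4: separation.* Average the return embedding over inputs in phase $0$. The rewards are independent. They have characteristic function $U+i\tau V$ at times $t\equiv H\pmod{H+1}$ and $U$ at all other times. For large $L$, one of the former times has $z_t\in(\gamma^{H+1},1]$. Step 4 of Section S2.2 then gives separation at least $cw\asymp\varepsilon_n$, with $c$ depending on $H$. The testing argument of Lemma S1.4 and Jensen's inequality prove (d). ∎
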